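\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ga}{\mathcal{G}_{\rm a}}
\newcommand{\Go}{\mathcal{G}_{\rm o}}
\newcommand{\Aa}{A_{\rm a}}
\newcommand{\Ao}{A_{\rm o}}
\newcommand{\rgw}{r_{\rm GW}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Sharp coherence guarantees for multi-topic belief formation over undirected signed social networks}
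\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much coherence of beliefs a social network can guarantee when the constraints of the belief system may conflict. We study the nonlinear model of Bizyaeva, Franci and Leonard with unbiased agents, undirected signed graphs and a single $\tanh$ saturation. On almost every large signed communication graph, with attention slightly above threshold and suitably weak coupling between topics, we prove that beliefs at every stable equilibrium are approximately Gaussian across the population. Their correlation matrix nearly solves the semidefinite relaxation of the maximum coherence problem. From almost every initial condition, the average agent therefore attains at least a fraction $\rgw-\varepsilon$ of the maximal coherence, where $\rgw=0.878\ldots$ is the Goemans--Williamson constant. One network does this for all belief systems with a given bound on the ratio of maximum to average degree, whatever the number of topics. Conversely, no communication graph guarantees more than $\rgw$ with any parameters that make the coupling between topics positive definite. Under the same condition, an isolated agent or a regular structurally balanced network guarantees less than $0.768$.
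\end{abstract}

\section{Introduction}

Beliefs constrain one another. A position on one issue makes some positions on other issues natural and others hard to hold, and the degree to which people respect these constraints is a classical subject of political science \cite{converse}. In cognitive science, Thagard and Verbeurgt \cite{thagard} made this notion of \emph{coherence} precise: topics are joined by positive and negative constraints, and one seeks to accept and reject topics so as to satisfy as many constraints as possible. An engineered team faces the same problem when it selects among alternatives of which some are complementary and others are incompatible.

Several recent models place such a belief system inside every member of a social network \cite{friedkin,dalege,BFL}. The nonlinear model of Bizyaeva, Franci and Leonard \cite{BFL}, which extends \cite{BFL0}, couples a signed communication graph to a signed belief system graph. Its authors show that beliefs form in a bifurcation whose pattern is given by eigenvectors of the two graphs. They deduce that agents are maximally coherent close to a social dissonance-driven pitchfork bifurcation, provided that the belief system is structurally balanced \cite[Section V]{BFL}. Balance is the case in which all constraints can be met at once. This leaves open how coherent the agents become when the constraints conflict, and whether social interaction helps or hinders them. Later work describes the distribution of opinions on large networks, but for one topic and cooperative ties \cite{xing}.

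Maximizing coherence contains the Max-Cut problem. The algorithm of Goemans and Williamson \cite{GW} solves a semidefinite program and rounds the solution with a random hyperplane. It attains a fraction $\rgw=0.878\ldots$ of the optimum. Improving this fraction is NP-hard under the Unique Games Conjecture \cite{KKMO}, and a recent preprint announces the same conclusion without the conjecture \cite{openai}. Thagard and Verbeurgt contrasted this algorithm, which has a guarantee but no evident cognitive mechanism, with the settling of a network of saturating units, which has a mechanism but no comparable guarantee. We show that such networks acquire the guarantee when they are coupled through a typical signed social network.

We work throughout with unbiased agents, undirected graphs and the single-saturation formulation of the model in \cite{BFL}, and we make three contributions. 1) We describe all stable equilibria on almost every large signed communication graph, for attention slightly above threshold and suitably weak coupling between topics. The agents' belief vectors are approximately Gaussian, with a covariance that nearly solves the semidefinite program. Each agent thus holds one hyperplane rounding of the solution, and mean coherence is at least $\rgw-\varepsilon$ times the optimum. The required number of agents depends only on $\varepsilon$ and on the ratio of maximum to average degree in the belief system. 2) We prove that no communication graph guarantees more than $\rgw$, for any parameters with positive definite coupling between topics. This converse needs no assumption from complexity theory. 3) Under the same condition on the coupling, we prove that an isolated agent or a regular structurally balanced network guarantees less than $0.768$.

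The closest mathematical precedent for the first result is the theorem of Mei, Misiakiewicz, Montanari and Oliveira \cite{mei} that local maxima of the rank-$k$ Burer--Monteiro relaxation \cite{BM} are within $O(1/k)$ of the semidefinite optimum. We borrow their idea of testing a Hessian in random directions. There, and in relaxation-based Ising machines \cite{erementchouk}, the relaxation is built into the state space by design. Here the variables are scalar beliefs, the network is random, and both relaxation and rounding are consequences of stability. Gaussian behavior of almost eigenvectors was proved for random regular graphs in \cite{backhausz}, and the landscape of a single layer of soft spins with random couplings was studied by methods of statistical physics in \cite{yamamura}. Our converse uses Gaussian noise graphs, in the tradition of the lower bounds for the Goemans--Williamson algorithm and relaxation in \cite{karloff,FS,OW}. Its new step produces a stable state of low coherence for an arbitrary network, whose equilibria cannot be computed.

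Section \ref{sec:background} collects background, and Section \ref{sec:model} states the model. Section \ref{sec:gauss} treats typical signed networks. Section \ref{sec:limits} gives the upper bounds, and Section \ref{sec:final} concludes. All proofs are given in the Appendix.

\section{Background}\label{sec:background}

\subsection{Notation and mathematical preliminaries}

For $x,y\in\R^N$ we use the population averages $\langle x,y\rangle=\frac1N\sum_ix_iy_i$ and $\|x\|_p=(\frac1N\sum_i|x_i|^p)^{1/p}$, with $\|x\|=\|x\|_2$. The Euclidean norm is $|x|$. For matrices, $\|\cdot\|$ is the operator norm, $\succeq$ is the positive semidefinite order, and $\I$ is the identity. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. Scalar functions act entrywise, and $\sgn0=0$.

Let $\mu_x$ be the empirical distribution of the entries of $x$, and let $W_2$ be the quadratic Wasserstein distance, so that $W_2(\mu_x,\mu_y)\le\|x-y\|$. We measure the departure of $x$ from a Gaussian profile by
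\[
w(x)=W_2\big(\mu_x,\mathcal N(0,\|x\|^2)\big)\le\sqrt2\,\|x\| .
\]
For functions on $\R^m$, expectations and $L^p$ norms refer to a standard Gaussian vector $g$. For $0<\rho<1$, the noise operator is $U_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,g)$. It is a positive semidefinite contraction of $L^2$.

\begin{proposition}[Gaussian facts]\label{prop:facts}
i) (Sheppard's formula, \cite[Chapter 11]{odonnell}) Standard jointly Gaussian variables $g,g'$ with correlation $\rho\in[-1,1]$ satisfy $\E[\sgn g\sgn g']=\frac2\pi\arcsin\rho$.

ii) (Borell's theorem, \cite{borell}) If $f:\R^m\to[-1,1]$ has mean zero, then $\E[fU_\rho f]\le\frac2\pi\arcsin\rho$.

iii) (Hypercontractivity, \cite[Chapter 11]{odonnell}) $\|U_\rho f\|_{L^2}\le\|f\|_{L^{1+\rho^2}}$.

iv) (Sudakov--Fernique inequality, \cite{chatterjeeSF}) If finite Gaussian families satisfy $\E X_k=\E X'_k$ and $\E(X_k-X_l)^2\le\E(X'_k-X'_l)^2$ for all $k,l$, then $\E\max_kX_k\le\E\max_kX'_k$.
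\end{proposition}

\subsection{Signed graphs and coherence}

All graphs are simple and undirected, with adjacency entries in $\{0,\pm1\}$. A signed graph with adjacency matrix $A$ is \emph{structurally balanced} if $\Theta A\Theta$ has nonnegative entries for some diagonal matrix $\Theta$ with diagonal entries $\pm1$. Degrees are counted without regard to sign.

A \emph{belief system} is a signed graph $\Go$ on $n$ topics with at least one edge. We write $\Ao=(s_{jl})$ for its adjacency matrix, $\Delta$ for its maximum degree, and $B=\Ao/\Delta$. Its \emph{irregularity} is the ratio of $\Delta$ to the average degree, so regular graphs of any size and degree have irregularity $1$. Let $\avg$ denote the average over the edges $\{j,l\}$. The \emph{coherence} of a belief vector $z\in\R^n$ and the \emph{value} of a correlation matrix $X$ are
\[
\coh(z)=\avg\frac{1+s_{jl}\sgn z_j\sgn z_l}{2},\qquad \val(X)=\avg\frac{1+s_{jl}X_{jl}}2 .
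\]
Thus $\coh(z)$ is the fraction of satisfied constraints, where a constraint involving a neutral belief counts one half. Put $c^*=\max_z\coh(z)$ and $c^{\rm sdp}=\max_X\val(X)$. The second problem is the \emph{semidefinite relaxation} of the first. We have $\frac12\le c^*\le c^{\rm sdp}$, and $c^*=1$ exactly when $\Go$ is structurally balanced.

Define
\[
\varphi(c)=\frac12+\frac1\pi\arcsin(2c-1),\qquad \rgw=\min_{0<c\le1}\frac{\varphi(c)}c=0.87856\ldots
\]
The minimum is attained at $c_0\approx0.8446$. The largest convex minorant $\check\varphi$ of $\varphi$ on $[0,1]$ equals $\rgw c$ for $c\le c_0$ and $\varphi(c)$ for $c\ge c_0$ \cite{GW}. It is continuous and increasing.

\section{Nonlinear belief formation dynamics}\label{sec:model}

\subsection{Model statement}

Consider $N$ agents on a signed \emph{communication graph} $\Ga$ with adjacency matrix $\Aa$. The belief of agent $i$ on topic $j$ is the entry $z_{ij}$ of a matrix $Z\in\R^{N\times n}$ with rows $Z_i$. Beliefs evolve by
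\begin{equation}\label{eq:model}
\dot Z=-dZ+u\tanh\big(\alpha Z+\gamma\Aa Z+\beta ZB+\delta\Aa ZB\big).
\end{equation}
Here $d>0$ is the damping and $u>0$ is the attention. The nonnegative gains $\alpha,\gamma,\beta,\delta$ weigh self-appraisal and social, personal and external dissonance, respectively. This is the first formulation in the Appendix of \cite{BFL}, for identical unbiased agents with perfect observation. The factor $1/\Delta$ in $B$ only fixes the units of $\beta$ and $\delta$, so that the same parameters can be used with different belief systems. We return to the formulation with two saturations in Corollary \ref{cor:two}.

We call $\mathcal S=(\Ga,d,u,\alpha,\beta,\gamma,\delta)$ a \emph{society}. With $Y=dZ/u$ and time measured in units of $1/d$, model \eqref{eq:model} reads
\begin{equation}\label{eq:scaled}
\dot Y=-Y+\tanh(PY+QYB),\qquad P=\frac ud(\alpha\I+\gamma\Aa),\quad Q=\frac ud(\beta\I+\delta\Aa).
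\end{equation}
The matrix $Q$ is the coupling between topics. A society is \emph{proper} if $Q\succ0$. This holds on every graph when $\beta>0$ and $\delta=0$, and more generally when $\beta>\delta\|\Aa\|$.

\subsection{Dissonance and coherence guarantees}

Let $y_j$ be column $j$ of $Y$. The Hopfield energy \cite{hopfield} of \eqref{eq:scaled}, which we regard as the total dissonance, is
\begin{equation}\label{eq:energy}
E(Y)=\sum_jV(y_j)-\frac12\sum_{j,l}B_{jl}\,y_j^TQy_l,\qquad V(y)=\sum_{i=1}^N\int_0^{y_i}\artanh t\,dt-\frac12y^TPy .
\end{equation}
It is continuous on $[-1,1]^{N\times n}$ and analytic in the interior. An equilibrium is \emph{weakly stable} if its Jacobian has no eigenvalue with positive real part. This includes all Lyapunov stable equilibria. The following facts are standard.

\begin{lemma}[Convergence]\label{lem:conv}
1) Every trajectory of \eqref{eq:scaled} converges to an equilibrium, and the equilibria are the critical points of $E$ in $(-1,1)^{N\times n}$.

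2) An equilibrium is weakly stable if and only if $\nabla^2E\succeq0$ there. For almost every initial condition the limit is weakly stable.

3) Local minimizers of $E$ are Lyapunov stable.
\end{lemma}

Lemma \ref{lem:conv} says that beliefs settle, but a local minimum of dissonance may be very incoherent. We assess a state by its \emph{mean coherence} $\overline{\coh}(Z)=\frac1N\sum_i\coh(Z_i)$, and we assess a society by its worst case.

\begin{definition}\label{def:guarantee}
For $R\ge1$, the \emph{coherence guarantee} $r_R(\mathcal S)$ is the largest $r$ with the following property. For every belief system of irregularity at most $R$, almost every trajectory of \eqref{eq:model} converges to an equilibrium with $\overline{\coh}(Z)\ge r\,c^*$.
\end{definition}

\section{Gaussian belief formation: semidefinite relaxation}\label{sec:gauss}

\subsection{Isotropic communication graphs}

Suppose $\Ga$ has at least one edge. Let $\lambda>0$ be the largest eigenvalue of $\Aa$, and put $L=\I-\Aa/\lambda\succeq0$. The patterns that social interaction amplifies most are those for which $\langle x,Lx\rangle$ is small. We require that these patterns reach all agents evenly and that each of them has a Gaussian profile.

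\begin{definition}\label{def:iso}
The graph $\Ga$ is \emph{$\tau$-isotropic} if $\|L\|\le3$ and

i) some correlation matrix $\Gamma$ satisfies $\frac1N\tr(L\Gamma)\le\tau$;

ii) $w(x)^2\le2\langle x,Lx\rangle+\tau\|x\|_4^2$ for all $x\in\R^N$.
\end{definition}

\begin{theorem}[Almost every signed graph is isotropic]\label{thm:random}
Join each pair of $N$ agents independently with probability $p=p_N$, where $pN/\log N\to\infty$, and give the edges independent uniform signs. For every $\tau>0$, the resulting graph is $\tau$-isotropic with probability tending to $1$ as $N\to\infty$.
\end{theorem}

The choice $p=2/3$ gives the uniform distribution on all signed graphs with $N$ labeled vertices.

\subsection{Stable beliefs on isotropic graphs}

For $a,\kappa>0$, we say that a society is \emph{tuned to $(a,\kappa)$} if
\begin{equation}\label{eq:tuning}
u(\alpha+\gamma\lambda)=(1+a)d,\qquad u(\beta+\delta\lambda)=\kappa a\,d,\qquad\alpha\le\gamma\lambda .
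\end{equation}
Thus $a$ is the relative excess of attention over the single-topic bifurcation value $d/(\alpha+\gamma\lambda)$, and $\kappa$ compares the pull of the belief system with this excess. Given a state $Z$, define the rescaled beliefs on topic $j$ and their correlations by
\[
x_j=\frac{d}{u\sqrt a}\,(z_{1j},\dots,z_{Nj})^T,\qquad\Sigma_{jl}=\frac{\langle x_j,x_l\rangle}{\|x_j\|\|x_l\|}.
\]

\begin{theorem}[Stable beliefs solve the relaxation]\label{thm:main}
There are absolute constants $a_0,C>0$ and a function $\psi$, with $\psi(a)\to0$ as $a\to0$, such that the following holds. Let $0<a\le a_0$ and $0<\kappa\le1/6$, and let a society with an $a^2$-isotropic communication graph be tuned to $(a,\kappa)$. For every belief system of irregularity at most $R$, every weakly stable equilibrium $Z$ of \eqref{eq:model} has these properties.

1) \textbf{Equal strength.} $\frac12\le1-Ca\le\|x_j\|^2\le1+\kappa+Ca$ for every topic $j$.

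2) \textbf{Gaussian profile.} $w(\sum_jv_jx_j)\le5\sqrt a\,\sum_j|v_j|$ for every $v\in\R^n$.

3) \textbf{Near-optimal correlations.} $\val(\Sigma)\ge c^{\rm sdp}-\kappa-CRa/\kappa$.

4) \textbf{Hyperplane rounding.} $\big|\overline{\coh}(Z)-\avg\varphi\big(\frac{1+s_{jl}\Sigma_{jl}}2\big)\big|\le\psi(a)$.
\end{theorem}

\begin{corollary}[Coherence on isotropic graphs]\label{cor:coh}
For every $\varepsilon>0$ and $R\ge1$ there is $\eta>0$ with the following property. Let $0<\kappa\le\eta$ and $0<a\le\eta\kappa$, and let a society with an $a^2$-isotropic communication graph be tuned to $(a,\kappa)$. For every belief system of irregularity at most $R$, almost every trajectory converges to an equilibrium with
\begin{equation}\label{eq:lower}
\overline{\coh}(Z)\ge\check\varphi(c^*)-\varepsilon/2\ge(\rgw-\varepsilon)\,c^* .
\end{equation}
\end{corollary}

\begin{corollary}[Distribution of beliefs]\label{cor:law}
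Fix a belief system. Take a sequence of societies and weakly stable equilibria as in Theorem \ref{thm:main}, with $\kappa\to0$ and $a/\kappa\to0$. The empirical distributions of the rescaled belief vectors $dZ_i/(u\sqrt a)$ are tight, and each weak limit point is $\mathcal N(0,X^*)$ for a maximizer $X^*$ of $\val$. If the maximizer is unique, the whole sequence converges, and the rank $k$ of $X^*$ satisfies $k(k+1)/2\le n$.
\end{corollary}

Three features of these results deserve comment.

\emph{1) The network need not be adapted to the belief system.} Fix $\varepsilon$ and $R$, and then $a$ and $\kappa$. By Theorem \ref{thm:random}, almost every sufficiently large signed graph satisfies \eqref{eq:lower} for all belief systems of irregularity at most $R$ at once. There may be arbitrarily many more topics than agents.

\emph{2) The description is global.} The excess attention $a$ stays fixed as $N$ grows. On a random graph the number of unstable directions of the neutral state then grows in proportion to $N$, so this regime is not governed by a single leading eigenvector. The theorem covers all stable equilibria, however many there are.

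\emph{3) The relaxation sets the dimension of ideology.} At a simple pitchfork bifurcation, the belief matrix has rank one to leading order \cite{BFL}, and all agents lie on one ideological axis. In Corollary \ref{cor:law} they spread over the range of $X^*$, whose dimension is less than $\sqrt{2n}$ when $X^*$ is unique.

\begin{example}
Let $\Go$ be the cycle on topics $1,\dots,n$, with $n\ge3$, in which only the edge $\{1,n\}$ is negative. Then $c^*=1-1/n$. The largest eigenvalue of $B$ is $\cos(\pi/n)$ and has multiplicity two. The only correlation matrix with range in its eigenspace is $X^*_{jl}=\cos((j-l)\pi/n)$, which is therefore the unique maximizer of $\val$. In the limit of Corollary \ref{cor:law}, the belief vector of a random agent is a positive multiple of $(\cos(\phi-j\pi/n))_j$ with $\phi$ uniform on the circle. Hence all but a vanishing fraction of the agents are maximally coherent, and the $2n$ maximally coherent sign patterns are held by equal shares of the population.
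\end{example}

The conclusions also hold for a family of models with two saturations. In \cite[Eq.~(3)]{BFL}, take zero biases, $S_1=\tanh$ and $S_2(y)=k\tanh(y/k)$, with personal and external dissonance gains $k\alpha$ and $k\gamma$. That model becomes
\begin{equation}\label{eq:two}
\dot Z=-dZ+u\tanh(\alpha Z+\gamma\Aa Z)(\I+k\Ao).
\end{equation}

\begin{corollary}[Two saturations]\label{cor:two}
Corollaries \ref{cor:coh} and \ref{cor:law} hold for \eqref{eq:two}, with the middle condition of \eqref{eq:tuning} replaced by $k\Delta=\kappa a/(1+a)$.
\end{corollary}

\section{Limits of coherent belief formation: upper bounds}\label{sec:limits}

\subsection{Arbitrary communication graphs}

One might expect a carefully designed network, or a different level of attention, to do better than a random network near threshold. In the worst case, no proper society does.

\begin{theorem}[Optimality of the guarantee]\label{thm:upper}
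Let $\mathcal S$ be any proper society, let $\frac12<c<1$, and let $\varepsilon>0$. There are a regular belief system with $c^*\ge c-\varepsilon$ and a nonempty open set of initial conditions whose trajectories under \eqref{eq:model} converge to equilibria with
\[
\coh(Z_i)\le\varphi(c)+\varepsilon\qquad\text{for every agent } i .
\]
The same bound holds for the belief vector obtained by majority vote on each topic.
\end{theorem}

Since $\check\varphi=\varphi$ on $[c_0,1]$, the curve in \eqref{eq:lower} is optimal among proper societies on this whole interval. Take $c=c_0$ in Theorem \ref{thm:upper}, and take $\delta=0$ in Corollary \ref{cor:coh} on a graph from Theorem \ref{thm:random}. This determines the best guarantee exactly.

\begin{corollary}[Best coherence guarantee]\label{cor:exact}
For every $R\ge1$, the supremum of $r_R(\mathcal S)$ over all proper societies is $\rgw$.
\end{corollary}

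The proof of Theorem \ref{thm:upper} has two ingredients. First we take the topics to be points of Gaussian space, where Borell's theorem bounds the coherence of every belief vector. We then attach a hidden sign to each topic. This creates a more coherent belief vector, and we must show that the dynamics do not move toward it. To second order, dependence on the hidden sign can be imitated by dependence on one more Gaussian coordinate. It therefore cannot lower the dissonance of a state that is already nearly optimal over all dimensions.

To make this precise, fix a proper society and $\rho,\theta\in(0,1)$, and let $q_0>0$ be the smallest eigenvalue of $Q$. For odd measurable $F:\R^m\to[-1,1]^N$, put
\[
\mathcal E(F)=\E\Big[V(F)-\frac\theta2F^TQF-\frac{1-\theta}2F^TQU_\rho F\Big].
\]
Let $e$ be the infimum of $\mathcal E(F)$ over all $m$ and $F$, which is finite. A \emph{grid} is the partition of $\R^m$ obtained by cutting each axis into $2^h$ intervals of equal Gaussian measure, for some $h\ge1$. A \emph{step function} is constant on its cells.

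\begin{lemma}[Stability toward a hidden sign]\label{lem:hidden}
There is a grid, in some dimension $m$, such that every minimizer $F$ of $\mathcal E$ among odd step functions takes values in $(-1,1)^N$, and $H=\nabla^2V(F)$ satisfies:

1) $H\succeq\theta q_0\I$ on every cell;

2) $\E\big[\xi^TH\xi-(1-\theta)\rho\,\xi^TQU_\rho\xi\big]\ge\frac12\theta q_0\,\E|\xi|^2$ for every even $\xi\in L^2(\R^m;\R^N)$.
\end{lemma}

The second ingredient turns a weighted kernel into a simple regular signed graph.

\begin{lemma}[Realization by belief systems]\label{lem:real}
Let $\Omega$ be a finite set with an involution $\omega\mapsto-\omega$ that has no fixed point. Let $K$ be a symmetric stochastic matrix on $\Omega$ with dyadic rational entries and $K_{-\omega,-\omega'}=K_{\omega,\omega'}$. For every $\epsilon>0$ there are $k$ and a regular belief system on $\Omega\times\mathbb F_2^k$ whose matrix $B$ acts as $K$ on odd functions of $\omega$, vanishes on even functions of $\omega$, and has norm at most $\epsilon$ on the functions with mean zero on every fiber $\{\omega\}\times\mathbb F_2^k$.
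\end{lemma}

\subsection{Individuals and structurally balanced communication graphs}

Corollary \ref{cor:exact} leaves open whether a social network is needed at all. The next result shows that it is. The result covers a single agent, a regular cooperative network, and a regular network split into two hostile camps.

\begin{proposition}[Balanced societies fall short]\label{prop:balanced}
Let $\mathcal S$ be a proper society whose communication graph is regular and structurally balanced, and let $R\ge1$.

1) For all values of the parameters, $r_R(\mathcal S)\le(1+\sqrt{13})/6<0.768$.

2) If $\mathcal S$ is tuned to $(a,\kappa)$ with $\kappa\le\frac12$, then $r_R(\mathcal S)=0$.
\end{proposition}

For example, take a large complete communication graph, with $\delta=0$ and with $(a,\kappa)$ as in Corollary \ref{cor:coh}. If all ties are cooperative, there is a belief system with a stable state in which every agent violates every constraint, although all constraints can be satisfied together. If the ties have random signs, the same $(a,\kappa)$ gives a guarantee of at least $\rgw-\varepsilon$ with high probability.

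\section{Discussion and final remarks}\label{sec:final}

For proper societies in model \eqref{eq:model}, we have shown that the best coherence guarantee is the Goemans--Williamson constant, and that almost every large signed network approaches it when suitably tuned. In single-topic models, frustration in the social network is associated with a higher effort needed to reach a decision \cite{fontan}. With several topics it also has a benefit. A random signed network sustains many patterns of disagreement, and these supply unstable directions at every equilibrium whose correlations are far from optimal. The resulting agents are coherent on average, but they do not agree with one another.

Several questions remain. We give no convergence rate and no explicit bound on the required number of agents. Directed graphs, biased agents and general pairs of saturations are not treated. The upper bounds assume $Q\succ0$, and they use belief systems of large degree that are chosen after the society. We also do not know whether an irregular structurally balanced network can approach $\rgw$.

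\section*{Appendix}

The letter $C$ denotes a positive constant whose value may change between occurrences.

\subsection*{Proof of Lemma \ref{lem:conv}}

Write $WY=PY+QYB$, which defines a symmetric operator. The vector field is globally Lipschitz, and $|Y_{ij}(t)|\le\max\{1,|Y_{ij}(0)|\}$ for $t\ge0$. Along a trajectory, the entries of $\tanh(WY)$ are therefore bounded away from $\pm1$, so the trajectory eventually stays in a compact subset of the open cube. In that cube $\nabla E=\artanh Y-WY$. Hence $\dot Y=-D(Y)\nabla E$, where $D$ is the positive diagonal operator formed by the difference quotients of $\tanh$ between $\artanh Y$ and $WY$.

On compact subsets this gives $\dot E\le-C^{-1}|\nabla E||\dot Y|$, and all limit points are critical. Near a critical point $Y^*$, the \L ojasiewicz inequality gives $|\nabla E|\ge C^{-1}|E-E(Y^*)|^{1-\vartheta}$ for some $\vartheta\in(0,1)$. A piece of trajectory that starts at $Y_0$ and stays in this neighborhood with $E\ge E(Y^*)$ thus has length at most $C(E(Y_0)-E(Y^*))^\vartheta$. At a limit point this proves 1), and at a local minimizer it proves 3); see \cite{absil}.

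At an equilibrium the Jacobian is $-D\nabla^2E$, which is similar to $-D^{1/2}\nabla^2E\,D^{1/2}$. This gives the equivalence in 2). If the Jacobian has a positive eigenvalue, the equilibrium has a neighborhood such that all trajectories that never leave it lie in a center-stable manifold of positive codimension \cite[Theorem III.7]{shub}. Countably many such neighborhoods cover all these equilibria. The initial conditions that converge to them lie in the preimages of these manifolds under the flow at integer times, and so form a null set. \qed

\subsection*{Proof of Theorem \ref{thm:random}}

We may assume $\tau\le1$. Put $M=\Aa/(2\sqrt{pN})$. Below, $o(1)$ denotes convergence to zero in probability. By \cite[Corollary 3.12]{BvH}, for $0<\epsilon\le\frac12$ there is $c_\epsilon>0$ with
\[
\mathbb P\big(\|\Aa\|\ge2(1+\epsilon)\sqrt{pN}+t\big)\le Ne^{-t^2/c_\epsilon}\qquad(t\ge0).
\]
Hence $\|M\|\le1+o(1)$.

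\emph{Step 1: condition i).} This is a version of a fact from \cite{MS}, and we include the argument. Let $\nu$ be the semicircle law on $[-1,1]$, with moments $m_k$. Expand $\E[(M^k)_{11}(M^l)_{11}]$ over closed walks of length $k+l$ from vertex $1$ that visit vertex $1$ at time $k$. Only walks that use every edge an even number of times contribute. A shape of walk with $v$ vertices and $h$ distinct edges contributes $(1+o(1))N^{v-1}p^h(4pN)^{-(k+l)/2}$, where $v-1\le h\le(k+l)/2$. This tends to zero unless both inequalities are equalities, in which case the walk is the concatenation of the contours of two plane trees. The expectation therefore tends to $m_km_l$. It follows that for every polynomial $f$, the identically distributed diagonal entries of $f(M)$ converge in $L^2$ to $\int f\,d\nu$.

Given $\epsilon>0$, choose a polynomial $f$ with $\int f^2d\nu=1$ and $\int tf(t)^2d\nu(t)\ge1-\epsilon$; a multiple of a high power of $1+t$ will do. Let $G$ be $f(M)$ with each row scaled to Euclidean length one, and with zero rows replaced by arbitrary unit vectors. The squared Frobenius norm of $G-f(M)$ is at most $\sum_i((f(M)^2)_{ii}-1)^2=o(N)$. Thus the correlation matrix $\Gamma=GG^T$ satisfies
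\[
\tfrac1N\tr(M\Gamma)=\tfrac1N\tr\big(Mf(M)^2\big)+o(1)\ge1-\epsilon-o(1).
\]
Since $\epsilon$ is arbitrary, the largest eigenvalue of $M$ tends to $1$. Consequently $\|L-(\I-M)\|=o(1)$. With probability tending to one, $\|L\|\le3$ and condition i) holds.

\emph{Step 2: a Gaussian comparison.} Put $\epsilon=\tau/50$ and $T=4/(\tau\epsilon)$. Let $\mathcal X$ be an $\epsilon$-net, in the norm $\|\cdot\|$, contained in $\{x:\|x\|=1,\ \max_i|x_i|\le T\}$, with at most $(3/\epsilon)^N$ elements. For an array $\xi=(\xi_{ik})_{i<k}$, define
\[
J_\xi(x)=N^{-3/2}\sum_{i<k}\xi_{ik}x_ix_k+\tfrac12w(x)^2 .
\]
Suppose first that the $\xi_{ik}$ are independent standard Gaussians. Add $N^{-3/2}\sum_i\xi_{ii}x_i^2/\sqrt2$, with further independent standard Gaussians $\xi_{ii}$. By Jensen's inequality this does not decrease the expected maximum. The new process has covariance $\langle x,x'\rangle^2/(2N)$, so its increments have variance
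\[
\frac{1-\langle x,x'\rangle^2}N\le\frac{2-2\langle x,x'\rangle}N=\operatorname{Var}\langle g,x-x'\rangle ,
\]
where $g$ is standard Gaussian in $\R^N$. Let $w_0=W_2(\mu_g,\mathcal N(0,1))$, so that $\E w_0\to0$. For $\|x\|=1$ we have $\|g-x\|\ge|w(x)-w_0|$ and $w(x)\le\sqrt2$. Therefore
\[
\langle g,x\rangle+\tfrac12w(x)^2=\tfrac12\big(\|g\|^2+1-\|g-x\|^2+w(x)^2\big)\le\tfrac12(\|g\|^2+1)+\sqrt2\,w_0 .
\]
Proposition \ref{prop:facts}.iv now gives $\E\max_{\mathcal X}J_\xi\le1+o(1)$.

\emph{Step 3: from Gaussians to signs.} We use the Lindeberg method for a smoothed maximum, as in \cite{chatterjeeInv}. With $b=\epsilon^{-1}\log(3/\epsilon)$, let
\[
\Phi(\xi)=\frac1{bN}\log\sum_{x\in\mathcal X}e^{bNJ_\xi(x)},\qquad\text{so that}\quad0\le\Phi(\xi)-\max_{\mathcal X}J_\xi\le\epsilon .
\]
The derivatives of $\Phi$ in $\xi_{ik}$ are multiples of the cumulants of $x_ix_k$ under a probability measure on $\mathcal X$. This gives $|\partial_{ik}\Phi|\le T^2N^{-3/2}$ and $|\partial_{ik}^3\Phi|\le8b^2T^6N^{-5/2}$. The variables $(\Aa)_{ik}/\sqrt p$ have mean zero, variance one and third absolute moment $p^{-1/2}$. Substitute them for the Gaussians one at a time. By Taylor's theorem, the total change in $\E\Phi$ is at most $Cb^2T^6/\sqrt{pN}\to0$. The Efron--Stein inequality gives $\operatorname{Var}\Phi\le T^4/N$. For $\xi=\Aa/\sqrt p$, the function $J_\xi$ equals $J(x)=\langle x,Mx\rangle+\frac12w(x)^2$. We conclude that $\max_{\mathcal X}J\le1+\epsilon+o(1)$.

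\emph{Step 4: condition ii).} By homogeneity we may take $\|x\|=1$. If $\|x\|_4^2\ge2/\tau$, the condition follows from $w(x)^2\le2$. Otherwise, setting the entries larger than $T/2$ in modulus to zero moves $x$ by at most $2\|x\|_4^2/T\le\epsilon$. Renormalizing moves it by at most $\epsilon$ more and leaves all entries at most $T$ in modulus. So $x$ is within $3\epsilon$ of $\mathcal X$. When $\|M\|\le2$, the function $J$ is $6$-Lipschitz on the unit sphere. Hence, with probability tending to one, all such $x$ satisfy $J(x)\le1+20\epsilon$, and
\[
w(x)^2\le2\langle x,(\I-M)x\rangle+40\epsilon\le2\langle x,Lx\rangle+\tau .
\]
Since $\|x\|_4\ge1$, this proves ii). \qed

\subsection*{Proof of Theorem \ref{thm:main}}

All constants in this proof are absolute, and $a_0\le\frac12$ is sufficiently small. By \eqref{eq:tuning},
\[
P=(1+a)\I-\gamma'L,\qquad Q=aQ_1,\qquad Q_1=\kappa\I-\kappa'L,
\]
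with $\frac12\le\gamma'\le2$ and $0\le\kappa'\le\kappa$. Thus $\|Q_1\|\le2\kappa\le\frac13$. Recall that $\sum_l|B_{jl}|\le1$ and $y_j=\sqrt a\,x_j$. Put $\sigma_j=\|x_j\|$.

\emph{Step 1: bounds at an equilibrium.} The equilibrium equation is $\artanh y_j=Py_j+Q\sum_lB_{jl}y_l$. Take its inner product with $y_j$, use $y\artanh y\ge y^2+y^4/3$, and divide by $a^2$. This gives
\begin{equation}\label{eq:first}
\frac13\|x_j\|_4^4+\frac1{2a}\langle x_j,Lx_j\rangle\le\sigma_j^2+\sum_lB_{jl}\langle x_j,Q_1x_l\rangle .
\end{equation}
At a topic with the largest $\sigma_j$ we obtain $\sigma_j^4/3\le4\sigma_j^2/3$. So all $\sigma_j\le2$, and the right side of \eqref{eq:first} is at most $16/3$. Every $x_j$ therefore lies in the symmetric convex set
\[
\mathcal K=\{x:\|x\|_4\le2,\ \langle x,Lx\rangle\le11a\}.
\]
Definition \ref{def:iso}.ii gives $w(x)^2\le22a+4a^2\le25a$ on $\mathcal K$. Since $w$ is homogeneous, 2) follows.

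\emph{Step 2: the Gaussian fourth moment.} Couple $\chi\sim\mu_{x_j}$ and $g\sim\mathcal N(0,\sigma_j^2)$ optimally. Convexity gives $\chi^4\ge g^4+4g^3(\chi-g)$, so $\frac13\|x_j\|_4^4\ge\sigma_j^4-Cw(x_j)$. Definition \ref{def:iso}.ii also gives $\langle x_j,Lx_j\rangle/(2a)\ge w(x_j)^2/(4a)-a$. Since $w^2/(4a)-Cw\ge-C^2a$, the left side of \eqref{eq:first} is at least $\sigma_j^4-Ca$. On the right side, $|\langle x_j,Lx_l\rangle|\le11a$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:slack}
\sigma_j^2-1\le\sigma_j^2(\sigma_j^2-1)\le\kappa\sum_lB_{jl}\langle x_j,x_l\rangle+Ca .
\end{equation}

\emph{Step 3: stability gives a dual certificate.} By Lemma \ref{lem:conv}, all $\xi_1,\dots,\xi_n\in\R^N$ satisfy
\begin{equation}\label{eq:second}
\sum_j\Big(\Big\langle\xi_j^2,\frac{y_j^2}{1-y_j^2}\Big\rangle-a\|\xi_j\|^2+\gamma'\langle\xi_j,L\xi_j\rangle\Big)\ge a\sum_{j,l}B_{jl}\langle\xi_j,Q_1\xi_l\rangle .
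\end{equation}
Let $\phi\sim\mathcal N(0,\Gamma)$, with $\Gamma$ from Definition \ref{def:iso}.i. Let $\phi_j$ be $\phi$ with the entries $i$ for which $|Y_{ij}|>\frac12$ set to zero. These entries form a fraction at most $16\|y_j\|_4^4\le256a^2$ of all entries. As $\Gamma$ has unit diagonal, $\E\|\phi-\phi_j\|^2\le256a^2$ and $|\E\langle\phi_j,\phi_l\rangle-1|\le512a^2$. Moreover,
\[
\E\langle\phi_j,L\phi_j\rangle\le2\,\E\langle\phi,L\phi\rangle+6\,\E\|\phi-\phi_j\|^2\le Ca^2 ,
\]
and so $|\E\langle\phi_j,L\phi_l\rangle|\le Ca^2$. Finally, $y^2/(1-y^2)\le y^2+\frac43y^4$ for $|y|\le\frac12$, which gives
\[
\E\Big\langle\phi_j^2,\frac{y_j^2}{1-y_j^2}\Big\rangle\le a\sigma_j^2+Ca^2 .
\]
For $v\in\R^n$, put $\xi_j=v_j\phi_j$ in \eqref{eq:second}, take expectations and divide by $a$. Using $\sum_{j,l}|B_{jl}v_jv_l|\le|v|^2$ for the error terms, we obtain
\begin{equation}\label{eq:dual}
\diag\big(\sigma_j^2-1+Ca\big)\succeq\kappa B .
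\end{equation}
The diagonal of $B$ vanishes, so $\sigma_j^2\ge1-Ca\ge\frac12$. At a topic with the largest $\sigma_j$, \eqref{eq:slack} gives $\sigma_j^2(\sigma_j^2-1)\le\kappa\sigma_j^2+Ca$. This proves 1).

\emph{Step 4: duality.} Let $X$ be any correlation matrix. Pair \eqref{eq:dual} with $X$, and then sum \eqref{eq:slack} over $j$:
\[
\kappa\tr(BX)\le\sum_j(\sigma_j^2-1)+Cna\le\kappa\sum_{j,l}B_{jl}\sigma_j\sigma_l\Sigma_{jl}+Cna .
\]
Let $b=\sum_{j,l}|B_{jl}|$. Then $b\ge n/R$ and $\val(X)=\frac12+\tr(BX)/(2b)$. By 1), $|\sigma_j\sigma_l-1|\le\kappa+Ca$. Dividing by $2\kappa b$ gives $\val(X)\le\val(\Sigma)+\kappa+CRa/\kappa$, which is 3).

\emph{Step 5: rounding.} Let $\psi(a)$ be the supremum of
\begin{equation}\label{eq:round}
\Big|\langle\sgn x,\sgn x'\rangle-\frac2\pi\arcsin\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\Big|
\end{equation}
over all $a^2$-isotropic graphs and all $x,x'\in2\mathcal K$ of norm at least $\frac12$. Take any sequence of such graphs and pairs with $a\to0$. Along a subsequence, the $2\times2$ Gram matrices converge to a matrix $G$ with positive diagonal. For fixed $t,t'\in\R$ we have $w(tx+t'x')\le10(|t|+|t'|)\sqrt a\to0$. By the Cram\'er--Wold theorem, the empirical distribution of the pairs of entries of $x$ and $x'$ converges to $\mathcal N(0,G)$. The product of signs is continuous almost everywhere for this law, even if $G$ is singular. By Proposition \ref{prop:facts}.i, \eqref{eq:round} tends to zero along the subsequence. Hence $\psi(a)\to0$. Part 4) follows because $\overline{\coh}(Z)=\avg\frac12(1+s_{jl}\langle\sgn x_j,\sgn x_l\rangle)$. \qed

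\subsection*{Proof of Corollary \ref{cor:coh}}

By Lemma \ref{lem:conv}, almost every trajectory converges to a weakly stable equilibrium. There, Theorem \ref{thm:main} and Jensen's inequality give
\[
\overline{\coh}(Z)\ge\check\varphi(\val(\Sigma))-\psi(a),\qquad\val(\Sigma)\ge c^*-(1+CR)\eta .
\]
As $\check\varphi$ is increasing and uniformly continuous, the first inequality in \eqref{eq:lower} holds for small $\eta$. The second follows from $\check\varphi(c)\ge\rgw c$ and $c^*\ge\frac12$. \qed

\subsection*{Proof of Corollary \ref{cor:law}}

Part 1) of Theorem \ref{thm:main} gives tightness and $\langle x_j,x_l\rangle-\Sigma_{jl}\to0$. By part 3), every limit point $X^*$ of $\Sigma$ maximizes $\val$. Along a subsequence with $\Sigma\to X^*$, part 2) and the Cram\'er--Wold theorem give convergence to $\mathcal N(0,X^*)$.

The rank bound is the standard one for extreme points \cite{pataki}. Write $X^*=GG^T$ with $G\in\R^{n\times k}$. If $k(k+1)/2>n$, there is a nonzero symmetric $M$ such that $GMG^T$ has zero diagonal. For small $t$, both $X^*\pm tGMG^T$ are then correlation matrices, and both are maximizers. This contradicts uniqueness. \qed

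\subsection*{Proof of Corollary \ref{cor:two}}

Since $k\Delta\le a<1$, the substitution $Z=\tilde Z(\I+k\Delta B)$ is invertible. It transforms \eqref{eq:two} into \eqref{eq:model} for $\tilde Z$, with $\beta=k\Delta\alpha$ and $\delta=k\Delta\gamma$. This society is tuned to $(a,\kappa)$, so Lemma \ref{lem:conv} and Theorem \ref{thm:main} apply to $\tilde Z$. The rescaled columns of $Z$ are $x_j=\tilde x_j+k\Delta\sum_lB_{jl}\tilde x_l$. They lie in $2\mathcal K$ and satisfy $\|x_j-\tilde x_j\|\le2a$. Norms and correlations thus change by at most $Ca$, and the bound on \eqref{eq:round} still applies. Hence Theorem \ref{thm:main} holds for $Z$ with larger constants, and the two preceding proofs are unchanged. \qed

\subsection*{Proof of Lemma \ref{lem:hidden}}

Write $U=U_\rho$. The functional $\mathcal E$ is continuous in $L^2$, and the cell averages of an odd function are odd and converge to it as the grid is refined. So for every $\zeta>0$ there is a grid on which the minimum of $\mathcal E$ over odd step functions is less than $e+\zeta$. We choose $\zeta$ below, independently of the dimension and the grid. Let $F$ be a minimizer on such a grid.

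Since $\artanh y\to\pm\infty$ as $y\to\pm1$, the values of $F$ lie in the open cube. With $\Pi$ denoting averaging over cells, stationarity gives
\[
\artanh F=PF+\theta QF+(1-\theta)Q\,\Pi UF .
\]
The right side is bounded in terms of $P$ and $Q$. Hence $F$ takes values in a compact subset of the open cube that depends only on $P$ and $Q$.

1) The matrix function $\tilde H=H-\theta Q$ is even, because $V$ is even and $F$ is odd. Minimality gives $\E[\xi^T\tilde H\xi]\ge(1-\theta)\E[\xi^TQU\xi]\ge0$ for odd step functions $\xi$. Taking $\xi$ supported on two opposite cells shows that $\tilde H\succeq0$ on every cell.

2) Let $\xi$ be even with $\E|\xi|^2=1$. For $T>0$, put $\xi_1=\xi\mathbf 1_{\{|\xi|\le T\}}$ and $\xi_2=\xi-\xi_1$. Apply Proposition \ref{prop:facts}.iii to $|\xi_2|$, with $p=1+\rho^2<2$. Since $|U\xi_2|\le U|\xi_2|$, we get
\[
\|U\xi_2\|_{L^2}\le\|\xi_2\|_{L^p}\le T^{1-2/p}.
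\]
Let $\chi:\R\to\R$ be bounded and odd with $\E\chi^2=1$, and put $\rho_\chi=\E[\chi U\chi]$. By truncating and normalizing the identity function, we can make $\rho_\chi$ arbitrarily close to $\rho$. For small $t>0$, the function
\[
F_t(g,g')=F(g)+t\chi(g')\xi_1(g)
\]
is odd on $\R^{m+1}$ and takes values in a fixed compact subset of the open cube. Because $\E\chi=0$, Taylor's theorem gives
\[
\mathcal E(F_t)\le\mathcal E(F)+\tfrac12t^2\Lambda+Ct^3,\qquad\Lambda=\E\big[\xi_1^T\tilde H\xi_1-(1-\theta)\rho_\chi\,\xi_1^TQU\xi_1\big].
\]
Here $C$ and the allowed range of $t$ depend only on $P,Q,T,\chi$. Since $\mathcal E(F_t)\ge e>\mathcal E(F)-\zeta$, we have $\Lambda\ge-2Ct-2\zeta/t^2$.

Now $\E[\xi^T\tilde H\xi]\ge\E[\xi_1^T\tilde H\xi_1]$ because $\tilde H\succeq0$. Also,
\[
\big|\E[\xi^TQU\xi]-\E[\xi_1^TQU\xi_1]\big|=\big|\E[(\xi+\xi_1)^TQU\xi_2]\big|\le2\|Q\|T^{1-2/p}.
\]
The left side of 2) is therefore at least
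\[
\theta q_0-2\|Q\|T^{1-2/p}-\|Q\|\,|\rho-\rho_\chi|-2Ct-2\zeta/t^2 .
\]
Choose $T$, $\chi$, $t$ and $\zeta$, in this order, so that each subtracted term is at most $\theta q_0/8$. \qed

\subsection*{Proof of Lemma \ref{lem:real}}

Take $k$ so large that the numbers $n_{\omega,\omega'}=2^{k-2}K_{\omega,\omega'}$ are integers. For each unordered pair $\{\omega,\omega'\}$, allowing $\omega=\omega'$, choose uniformly at random disjoint sets $S^+,S^-\subset\mathbb F_2^k\setminus\{0\}$ of sizes $n_{\omega,\omega'}$ and $n_{\omega,-\omega'}$. Both sizes are symmetric in $\omega$ and $\omega'$. Join $(\omega,v)$ and $(\omega',v')$ by an edge of sign $\pm1$ when $v+v'\in S^\pm$. This graph is simple and regular of degree $2^{k-1}$. For a function $f$ of $\omega$ alone,
\[
(Bf)(\omega)=\frac12\sum_{\omega'}K_{\omega,\omega'}\big(f(\omega')-f(-\omega')\big),
\]
which proves the first two assertions.

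For each nontrivial character $\chi$ of $\mathbb F_2^k$, the functions $f(\omega)\chi(v)$ form an invariant subspace of $B$. On it, $B$ has entries $2^{1-k}(\sum_{S^+}\chi-\sum_{S^-}\chi)$. Each of these sums has mean at most $1$ in modulus. By Hoeffding's inequality for sampling without replacement, it exceeds $1+2^{2k/3}$ in modulus with probability at most $2\exp(-2^{k/3}/2)$. There are at most $2^{k+1}|\Omega|^2$ sums, so for large $k$ some choice of sets respects all these bounds. The subspaces are orthogonal and span the functions with mean zero on every fiber. The norm of $B$ there is at most $C|\Omega|2^{-k/3}$, which tends to zero. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}

We may assume $\varepsilon<1$. Put $\rho=2c-1$ and $\theta=\varepsilon$, and take the grid of Lemma \ref{lem:hidden}.

\emph{Step 1: the belief system.} Let $\Omega$ consist of the pairs $\omega=(\omega_1,\omega_2)$ of a cell and a sign, with $-\omega=(-\omega_1,-\omega_2)$. Expectations on $\Omega$ are uniform. Define a Markov matrix $K$ as follows.
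\begin{itemize}
\item With probability $\theta$, keep the cell and draw a new uniform sign.
\item With probability $1-\theta$, draw a Gaussian point $g$ conditioned to lie in the cell, and move to the cell of $\rho g+\sqrt{1-\rho^2}\,g'$, where $g'$ is an independent standard Gaussian. Independently, keep the sign with probability $(1+\rho)/2$ and reverse it otherwise.
\end{itemize}
The cells have equal measure, so $K$ is symmetric. It commutes with negation of the cell and with reversal of the sign. With $\Pi$ denoting averaging over cells, step functions $F$ and $\xi$ satisfy
\begin{equation}\label{eq:K}
K(F+\omega_2\xi)=\theta F+(1-\theta)\Pi U_\rho F+(1-\theta)\rho\,\omega_2\Pi U_\rho\xi .
\end{equation}
Round the off-diagonal entries of $K$ down to multiples of $2^{-h}$, and restore the row sums on the diagonal. The resulting matrices $K_h$ have the same symmetries and converge to $K$. Apply Lemma \ref{lem:real} to $K_h$ with $\epsilon=\theta q_0/(2\|Q\|)$. We show that this belief system works for a suitable large $h$.

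\emph{Step 2: a stable state.} Regard a state $Y$ as an $\R^N$-valued function of the topic. The state space is the orthogonal sum of four subspaces invariant under $B$:
\begin{itemize}
\item $\mathcal U_0$, the functions $F(\omega_1)$ with $F$ odd;
\item $\mathcal U_1$, the functions $\omega_2\xi(\omega_1)$ with $\xi$ even;
\item $\mathcal U_2$, the even functions of $\omega$;
\item $\mathcal U_3$, the functions with mean zero on every fiber.
\end{itemize}
Let $Y=F(\omega_1)\in\mathcal U_0$ lie in the open cube. Since $\nabla V$ is odd, $\nabla E(Y)\in\mathcal U_0$. Since $\nabla^2V(F)$ is an even function of the cell, $\nabla^2E(Y)$ preserves each of the four subspaces.

On $\mathcal U_0$ we have $E/n=\E[V(F)-\frac12F^TQK_hF]$. By \eqref{eq:K}, this converges to $\mathcal E(F)$ as $h\to\infty$, uniformly on the compact set of odd step functions with values in $[-1,1]^N$. Let $F_h$ minimize it on that set, and let $Y^*$ be the corresponding state. Along a subsequence, $F_h$ converges to a minimizer $F$ of $\mathcal E$, to which Lemma \ref{lem:hidden} applies. For large $h$ in this subsequence, $Y^*$ lies in the open cube and $\nabla^2V(F_h)\succeq\frac34\theta q_0\I$.

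It follows from the choice of $\epsilon$ that $\nabla^2E(Y^*)$ is positive definite on $\mathcal U_2$ and $\mathcal U_3$. The dimension of $\mathcal U_1$ does not depend on $h$. By \eqref{eq:K}, the quadratic form of $\nabla^2E(Y^*)/n$ on $\mathcal U_1$ converges to the form in part 2) of Lemma \ref{lem:hidden}, so it too is positive definite for large $h$. Fix such an $h$, with $\|K_h-K\|\le\varepsilon$.

On a small ball around $Y^*$, the function $E$ is then strictly convex on every slice parallel to $\mathcal U_0^\perp$. Its restriction to a slice is critical where the slice meets $\mathcal U_0$. Two conclusions follow. First, $Y^*$ is a local minimizer of $E$ on the full state space. Second, every equilibrium in the ball lies in $\mathcal U_0$. By Lemma \ref{lem:conv}, all trajectories that start sufficiently close to $Y^*$ converge to equilibria in $\mathcal U_0$.

\emph{Step 3: coherence.} The belief system is regular, so every odd $f:\Omega\to\{0,\pm1\}$ has coherence $\frac12+\frac12\E[fK_hf]$. The choice $f=\omega_2$ gives
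\[
c^*\ge\tfrac12+\tfrac12(1-\theta)\rho-\tfrac12\varepsilon\ge c-\varepsilon .
\]
At a state in $\mathcal U_0$, the signs of the beliefs of any agent form an odd step function $f$. So do the outcomes $\sgn\sum_i\sgn z_{ij}$ of the majority votes. By \eqref{eq:K} and Proposition \ref{prop:facts}.ii, $\E[fKf]\le\theta+\frac2\pi\arcsin\rho$. Hence $\coh(f)\le\frac12+\frac1\pi\arcsin\rho+\varepsilon=\varphi(c)+\varepsilon$. \qed

\subsection*{Proof of Proposition \ref{prop:balanced}}

Replacing $\Aa$ by $\Theta\Aa\Theta$ and $Y$ by $\Theta Y$ preserves the dynamics and the coherence of every agent. So we may assume that $P$ and $Q$ have nonnegative entries and constant row sums. Call these sums $1+a$ and $q>0$, where $a$ may now have either sign. Then $\|P\|=1+a$ and $\|Q\|=q$.

Let $\mu_1,\mu_2$ be dyadic rationals with $|\mu_1|\le\mu_2\le1$ and $\mu_2>0$. Apply Lemma \ref{lem:real} with $\epsilon=\mu_2$ to
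\[
\Omega=\{\pm1\}^2,\qquad K_{\omega,\omega'}=\tfrac14(1+\mu_1\omega_1\omega_1')(1+\mu_2\omega_2\omega_2').
\]
The odd functions are spanned by $\omega_1$ and $\omega_2$, with eigenvalues $\mu_1$ and $\mu_2$. Thus $\|B\|=\mu_2$ and $c^*=(1+\mu_2)/2$. We use two equilibria.

The neutral state has coherence $\frac12$. Its Hessian is at least $-(a+q\mu_2)\I$, so it is asymptotically stable if $a+q\mu_2<0$.

If $a+q\mu_1>0$, there is $m\in(0,1)$ with $\artanh m=(1+a+q\mu_1)m$. The state in which every agent holds the beliefs $m\omega_1$ is then an equilibrium of \eqref{eq:scaled}, with coherence $(1+\mu_1)/2$. Comparing power series gives $m^2/(1-m^2)>3(m^{-1}\artanh m-1)=3(a+q\mu_1)$. Every eigenvalue of the Hessian is therefore at least
\[
\frac1{1-m^2}-(1+a)-q\mu_2>2a+(3\mu_1-\mu_2)q .
\]
This equilibrium is asymptotically stable if the right side is nonnegative.

1) Put $\nu=(\sqrt{13}-3)/2$. If $a\le-\nu q$, use the neutral state with $\mu_1=0$ and $\mu_2\uparrow\nu$. This gives $r_R(\mathcal S)\le1/(1+\nu)$. If $a>-\nu q$, use the second equilibrium with $\mu_2=1$ and $\mu_1\downarrow(1+2\nu)/3$. It exists because $\mu_1>\nu$, and it is stable because $2a+(3\mu_1-1)q>0$. This gives $r_R(\mathcal S)\le(2+\nu)/3$. Both bounds equal $(1+\sqrt{13})/6$.

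2) Here $q=\kappa a\le a/2$. With $\mu_1=-1$ and $\mu_2=1$, the second equilibrium exists, is asymptotically stable, and has coherence $0$, while $c^*=1$. \qed

\end{document}
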